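# Efficient estimation of varying coefficient panel data models without removing the fixed effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the coefficients of a varying coefficient panel data model can be estimated when the individual effects depend on the covariates in an unknown way. The number of periods is fixed, and the covariates satisfy boundedness and identification conditions. The errors are i.i.d., independent of covariates and effects, and have an unknown regular density. Risk is integrated squared error over a periodic Sobolev ball. We find the exact local minimax risk under unrestricted effects of finite variance, and show that no estimator based on differences attains it unless the errors are normal. Suppose next that effect and covariates are jointly stationary, and that the long-run dependence of the covariates is smoother than the coefficients. Then one can attain the exact minimax risk of an oracle who knows the joint law of effects, errors and covariates. A single data-driven estimator attains both bounds, without knowing the smoothness or whether stationarity holds. Finally, for stationary covariates that rarely change and effects with bounded conditional second moment, we find the minimax rate. Differencing can miss it by a power of the sample size.

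**JEL codes:** C14, C23

**Key Words:** Varying coefficients, fixed effects, random effects, efficiency bound, oracle estimator, stationarity.

## 1 Introduction

This paper asks how much information a short panel with fixed effects contains about coefficients of unknown form. A typical application is a wage equation in which the return to a job characteristic varies with a continuous covariate, and unobserved ability is related to both. The model is

$$Y_{it}=X_{it}^\top m(Z_{it})+\mu_i+v_{it},\qquad i=1,\dots,N;\ t=1,\dots,T,\tag{1}$$

where $T\ge2$ is fixed and the dependence of $\mu_i$ on the covariates is unknown.

The usual first step is to remove $\mu_i$. Rodriguez-Poo and Soberon (2014) take first differences, smooth over pairs of periods and backfit once. Their estimator behaves like an oracle that knows the lagged term of the differenced equation. Related procedures are in Henderson et al. (2008), Qian and Wang (2012) and Rodriguez-Poo and Soberon (2015). Rodriguez-Poo and Soberon (2021) and Yao et al. (2024) pursue efficiency further. All these notions of efficiency refer to the transformed equation.

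For constant coefficients, the usual justification is Mundlak's (1978) result that generalized least squares reduces to the within estimator once correlated effects are allowed. In that setting the precision of random effects methods cannot be had without some loss of robustness (Guggenberger (2010), Armstrong et al. (2025)). We show that the situation is different for a curve. Our setting has i.i.d. errors with a regular density, bounded covariates and periodic Sobolev coefficients.

1. **The efficiency bound.** Theorem 3.1 gives the exact local minimax risk under unrestricted effects. It is strictly smaller than the risk of every difference-based estimator unless the errors are normal.

2. **The oracle bound.** Under joint stationarity, an effect is correlated with a function of the covariates only through the long-run time average of that function. If these averages are smooth enough, the confounding produced by *every* effect of finite variance is smoother than $m$. Theorem 3.2 shows that one can then do as well as an oracle who knows the whole law of the heterogeneity. With normal errors and a bound on the conditional second moment of the effect, the fixed and random effects minimax risks are asymptotically equal (Corollary 3.1).

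3. **Adaptation.** One estimator attains both bounds. It estimates from the levels and validates on the differences, so it remains efficient when stationarity fails.

4. **Rates.** When stationary covariates rarely change, Theorem 5.1 gives the minimax rate over effects with bounded conditional second moment. Differencing can lose a power of $N$ exactly when the long-run smoothness exceeds that of $m$.

Several ingredients come from earlier work. Exact constants go back to Pinsker (1980); see Efromovich and Pinsker (1996) for heteroscedastic regression, and Horowitz et al. (2006) and Jirak et al. (2026) for additive models. Wang (2003) and Lin and Carroll (2006) treat efficient smoothing with uncorrelated effects. Adaptation through symmetry is due to Bickel (1982), and Honoré (1992) uses exchangeability in panels. Lindsay (1985) shows that learning the law of incidental parameters can improve efficiency.

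Breusch et al. (1989) and Arellano and Bover (1995) derive parametric moment conditions from stationarity. Lee (2008) shows that a smooth density given the unobserved type leaves local comparisons unconfounded; our condition concerns the covariates alone. Green and Strawderman (1991) and Huang et al. (2020) shrink an unbiased estimator toward a possibly biased one. Adaptation by aggregation follows Nemirovski (2000) and Rigollet and Tsybakov (2007). The two-step estimator of Section 5 and the form of its rate have counterparts in transfer learning (Du et al. (2017), Kallus et al. (2018), Cai and Pu (2024)). To our knowledge, the two bounds for model (1), their simultaneous attainment, and the use of stationarity to obtain the oracle bound are new.

Section 2 describes the estimation procedure and Section 3 states its properties. Section 4 selects the smoothing parameters. Section 5 treats covariates that rarely change, and Section 6 concludes. All proofs are in the Appendix.

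## 2 Statistical model and estimation procedure

We omit the index $i$ where possible. Let $X_t\in\mathbb R^d$, and let $Z_t$ take values in the torus $[0,1)^q$, $q\ge1$. Write $W_t=(X_t,Z_t)$, $\mathbf W=(W_1,\dots,W_T)$ and $u=\mu\mathbf 1+v\in\mathbb R^T$.

Consider first $T=2$ and $X_t\equiv1$. Differencing discards $Y_1+Y_2$, which is useful in two ways. First, $u_1$ and $u_2$ are exchangeable given the covariates. Every integrable antisymmetric function of them therefore has conditional mean zero, even if it involves $u_1+u_2$. Second, a regression in levels estimates $m(z)+E(\mu\mid Z_t=z)$. If the second term is smoother than the first, this regression is reliable at high frequencies, and these account for almost all of the risk.

For the general case put

$$Mg=\big(X_t^\top g(Z_t)\big)_{t\le T},\qquad Q=I_T-\mathbf 1\mathbf 1^\top/T,$$

so that $Y=Mm+u$. An estimator is *difference-based* if it is a function of $(\mathbf W_i,QY_i)_{i\le N}$. Equivalently, it does not change when a constant is added to the responses of an individual.

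We use the orthonormal basis $e_j(z)=\cos(2\pi j^\top z)+\sin(2\pi j^\top z)$, $j\in\mathbb Z^q$, and write $g_j=\int ge_j$. The norm $\|\cdot\|$ is that of $L^2(dz)$. The projection on $|j|\le J$ is $\Pi_J$, and $\Pi_J^\perp=I-\Pi_J$.

Let $\mathbb H$ consist of the $g\in L^2$, with values in $\mathbb R^d$, whose coordinates in a known, possibly empty, set integrate to zero. This normalization accommodates an intercept or time-invariant regressors. For $s,L>0$ the parameter space is

$$\Theta=\Big\{m\in\mathbb H:\ \|m\|_s^2:=\sum_j(1\vee|j|)^{2s}|m_j|^2\le L\Big\}.$$

The *within estimator with cutoff $J$* on a subsample is the least-norm minimizer of $\sum_i|Q(Y_i-M_ig)|^2$ over $g\in\Pi_J\mathbb H$.

Let $\mathcal C$ be the set of polynomials with rational coefficients in the entries of the $x_t$ and in the $e_j(z_t)$, $t\le T$. Let $\Phi$ be the countable set of tuples $\varphi=(\varphi_1,\dots,\varphi_T)$, $\varphi_t(u,\mathbf w)\in\mathbb R^d$, whose entries are finite sums of products $\chi(u)c(\mathbf w)$. Here $c\in\mathcal C$, and $\chi(u)$ is a coordinate of $u$, $\cos(\lambda^\top u)$ or $\sin(\lambda^\top u)$, with $\lambda\in\mathbb Q^T$.

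Set aside $\lfloor N/\log N\rfloor$ individuals for validation. Given $\varphi\in\Phi$, an integer $l\ge2$ and $\alpha,J>0$, compute a *candidate* from the others as follows.

*Step 1.* On $\lfloor N/l\rfloor$ individuals, compute the within estimator $\tilde m$ with cutoff $lJ$.

*Step 2.* On the remaining $n_2$ individuals, compute

$$\hat c_j=\frac1{n_2}\sum_i\sum_t\varphi_t(Y_i-M_i\tilde m,\mathbf W_i)\,e_j(Z_{it}).$$

*Step 3.* With $w_j=(1-|j/J|^\alpha)_+$ and $J_0=J/\log N$, form

$$\sum_jw_j\big(\tilde m_j+1\{|j|>J_0\}\hat c_j\big)e_j,\tag{2}$$

and project it on the ball $\{\|g\|\le N\}$.

Our estimator $\hat m$ is the candidate chosen by the rule of Section 4. The rule uses no unknown quantity.

## 3 Asymptotic properties and the oracle efficient estimator

Let $P$ denote the law of the covariates, the effect and the errors. We assume the following.

**(A.1)** Individuals are i.i.d., $|X_t|\le C_0$, and $Z_t$ has a density $f_t\le C_0$. For $t\ne t'$, the law of $(Z_t,Z_{t'})$ restricted to $\{Z_t\ne Z_{t'}\}$ has a density bounded by $C_0$.

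**(A.2)** The $v_t$ are i.i.d. and independent of $(\mathbf W,\mu)$. They have mean zero, variance $\sigma^2$, and $E|v_t|^{2+\delta}\le C_0$ for some $\delta\in(0,2]$. Their density $f_v$ is positive, with a bounded continuous derivative and finite Fisher information.

**(A.3)** $E\mu^2\le C_0$.

**(A.4)** There is $\kappa>0$ such that $E|QMg|^2\ge\kappa\|g\|^2$ for all $g\in\mathbb H$.

Assumption (A.1) requires no smoothness and allows stayers, for whom $Z_t=Z_{t'}$. Assumption (A.2) adds a regular density and independence from $\mu$ to the error conditions of Rodriguez-Poo and Soberon (2014). Assumption (A.3) leaves the dependence of $\mu$ on $\mathbf W$ free, and (A.4) says that differences identify $m$ stably.

Let $p(u\mid\mathbf w)$ be the conditional density of $u$. Define three scores, labelled for oracle, fixed effects and differences:

$$\psi^O=\psi=-\nabla_u\log p(u\mid\mathbf W),\qquad\psi^F=Q\psi,\qquad\psi^D=E(Q\psi\mid Qu,\mathbf W).$$

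For an array of random matrices $H_{tt'}$, let

$$\mathcal L[H_{tt'}](z)=\sum_{t,t'}f_t(z)\,E\big(1\{Z_t=Z_{t'}\}H_{tt'}\mid Z_t=z\big).$$

For $\bullet\in\{O,F,D\}$ put

$$\mathcal I_\bullet=\mathcal L\big[\psi^\bullet_t\psi^\bullet_{t'}X_tX_{t'}^\top\big],\qquad V_\bullet=\int\operatorname{tr}\mathcal I_\bullet(z)^{-1}dz.$$

With $\omega_q$ the volume of the unit ball, Pinsker's risk at noise level $V$ is

$$\mathcal R_N(V)=\frac{2s+q}{q}\,L^{\frac q{2s+q}}\left\{\frac{\omega_q\,qs\,V}{(q+s)(q+2s)N}\right\}^{\frac{2s}{2s+q}}.$$

Since it depends on $V/N$, ratios of the $V_\bullet$ are ratios of required sample sizes.

Let $\mathcal U_N$ be the set of laws obtained from $P$ by replacing $\mu$ with $\mu+a(\mathbf W)$, where $Ea(\mathbf W)^2\le1/\log N$. The symbol $\sim$ means that the ratio tends to one.

**Theorem 3.1** *Assume (A.1)–(A.4). For all $s,L>0$, the following hold as $N\to\infty$.*

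*(i) With the infimum taken over all estimators,*

$$\sup_{P'\in\mathcal U_N}\sup_{m\in\Theta}E\|\hat m-m\|^2\ \sim\ \inf_{\bar m}\sup_{P'\in\mathcal U_N}\sup_{m\in\Theta}E\|\bar m-m\|^2\ \sim\ \mathcal R_N(V_F).$$

*(ii) Under $P$, every difference-based estimator has maximal risk over $\Theta$ at least $(1+o(1))\mathcal R_N(V_D)$, even if it uses knowledge of $P$.*

*(iii) $0<V_O\le V_F\le V_D<\infty$. Moreover, $V_F=V_D$ if and only if the errors are normal. Also $V_O<V_F$, unless $\sum_{t':Z_{t'}=Z_t}X_{t'}=0$ almost surely for every $t$.*

The least favorable laws in (i) tie the effect to rapid oscillations of the covariates in the $T$ observed periods. A stationary effect must be related to every period in the same way, and this can exclude such laws.

**(B.1)** The covariates are the first $T$ terms of an infinite sequence such that $(\mu,W_t)_{t\ge1}$ is strictly stationary.

For $c\in\mathcal C$, $t\le T$ and scalar $g\in L^2$, the mean ergodic theorem gives the $L^2$ limit

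$$\bar F_{c,t}(g)=\lim_{n\to\infty}\frac1n\sum_{k=0}^{n-1}c(W_{k+1},\dots,W_{k+T})\,g(Z_{k+t}).$$

**(B.2)** There is $r>0$, and for each $c\in\mathcal C$ a constant $C_c$, such that $\{E\bar F_{c,t}(g)^2\}^{1/2}\le C_cJ^{-r}\|g\|$ whenever $t\le T$, $J\ge1$ and $\Pi_Jg=0$.

We call $r$ the *long-run smoothness*. Condition (B.2) does not involve $\mu$, yet it describes exactly how rough the confounding can be.

**Proposition 3.1** *Assume (A.1) and (B.1). For square integrable $h(\mu)$, let $b(z)=f_t(z)E\{h(\mu)c(\mathbf W)\mid Z_t=z\}$. Then*

$$\|\Pi_J^\perp b\|^2\le Eh(\mu)^2\,\sup\big\{E\bar F_{c,t}(g)^2:\ \|g\|=1,\ \Pi_Jg=0\big\}.$$

*For $h(\mu)=\mu$, the supremum of the left side over all effects satisfying (B.1) and $E\mu^2\le1$ equals the supremum on the right.*

To interpret (B.2), note that $E\bar F_{c,t}(g)^2$ is the Cesàro limit of the lagged second moments of the summands. Suppose $(Z_t,Z_{t+k})$ has a density for large $k$. The moment at lag $k$ is then $\iint\gamma_k(z,z')g(z)g(z')\,dz\,dz'$, where $\gamma_k$ is that density times a conditional moment. By Cauchy–Schwarz, (B.2) holds if the mixed derivatives of $\gamma_k$, of order up to $r$ in each argument, are bounded in $L^2$ uniformly in $k$. This is a familiar kind of condition, but it is imposed at long lags. It does not follow from the assumptions of Rodriguez-Poo and Soberon (2014).

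If the $W_t$ are i.i.d. given a latent type $\eta$, and $c=\prod_tc_t(W_t)$, then

$$E\bar F_{c,t}(g)^2\le C\,E\{c_t(W_1)g(Z_1)\,c_t(W_2)g(Z_2)\}.$$

In this case smoothness of the *observed* law of $(W_1,W_2)$ suffices. For example, let $X_t\equiv1$ and $Z_t=\eta+\xi_t$ modulo one, where the $\xi_t$ are i.i.d., independent of $\eta$, and have an infinitely differentiable density. Then (B.2) holds for every $r$, and $\mu$ may be any square integrable function of $\eta$, however irregular.

**Theorem 3.2** *Assume (A.1)–(A.4), (B.1) and (B.2). For all $0<s<r$ and $L>0$,*

$$\sup_{m\in\Theta}E_P\|\hat m-m\|^2\ \sim\ \inf_{\bar m}\sup_{m\in\Theta}E_P\|\bar m-m\|^2\ \sim\ \mathcal R_N(V_O),$$

*where the infimum includes estimators that depend on $P$.*

The estimator is the same in both theorems. Theorem 3.2 concerns each fixed law. The next statement is uniform over the effects.

**Corollary 3.1** *Fix a stationary covariate process satisfying (A.1), (A.4) and (B.2) with $r>s$, and normal errors satisfying (A.2). Let $\mathcal M_\tau$ contain all effects satisfying (B.1) and $E(\mu^2\mid\mathbf W)\le\tau^2$. Let $V_{RE}$ be the value of $V_O$ when $\mu$ is $N(0,\tau^2)$ and independent of the covariates. Then*

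$$\sup_{\mathcal M_\tau}\sup_\Theta E\|\hat m-m\|^2\ \sim\ \inf_{\bar m}\sup_{\mathcal M_\tau}\sup_\Theta E\|\bar m-m\|^2\ \sim\ \mathcal R_N(V_{RE}).$$

As an illustration, take $T=2$, normal errors, and an effect that is normal with variance $\sigma^2$ given $\mathbf W$. Let $W_1$ and $W_2$ have the same law. With probability $1-p$, independently of $W_1$, let $W_2=W_1$, and otherwise let $Z_2\ne Z_1$. Writing $\mathcal B(z)=f_1(z)E(X_1X_1^\top\mid Z_1=z)$, we find

$$\mathcal I_D=p\,\sigma^{-2}\mathcal B,\qquad\mathcal I_O=\tfrac23(1+p)\,\sigma^{-2}\mathcal B.$$

With ten percent movers, a difference-based estimator needs more than seven times as many individuals as the oracle.

## 4 Bandwidth selection

The cutoff $J$ is an inverse bandwidth, and we choose it jointly with $\varphi$, $l$ and $\alpha$. Put $n_0=\lfloor\log N\rfloor$ and fix an enumeration of $\Phi$. We consider all candidates $\hat m_k$ with

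- $\varphi$ among the first $n_0$ elements of $\Phi$;
- $2\le l\le n_0$;
- $\alpha\in\{1/n_0,2/n_0,\dots,n_0\}$;
- $J\in[1,N]$ an integer power of $1+1/n_0$.

There are $O(\log^6N)$ of them. On the validation sample, compute the heavily undersmoothed within estimator $\check m$ with cutoff $(N/\log^4N)^{1/q}$. Let $\hat m$ be the first candidate that minimizes $\|\hat m_k-\check m\|$.

**Proposition 4.1** *Assume (A.1), (A.2) and (A.4). Uniformly over all effects and all $m\in\Theta$,*

$$\{E\|\hat m-m\|^2\}^{1/2}\le\min_k\{E\|\hat m_k-m\|^2\}^{1/2}+C\Big(\frac{\log^4N}N\Big)^{s/q}+C\Big(\frac{\log^7N}N\Big)^{1/2}.$$

The last two terms are negligible relative to $N^{-s/(2s+q)}$. Differences can thus compare the candidates more precisely than they can estimate the curve. For a constant coefficient the two tasks have the same rate, and the argument does not apply.

## 5 Covariates that rarely change

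We now let the amount of within variation, $p=p_N\in(0,1]$, depend on $N$. We replace (A.4) by the following condition.

**(C.1)** For $g\in\mathbb H$, $C_0^{-1}p\|g\|^2\le E|QMg|^2\le C_0p\|g\|^2$. For $g\in L^2$, $E|Mg|^2\ge C_0^{-1}\|g\|^2$. Finally, $E(\mu^2\mid W_1)\le C_0$.

The leading case is that of covariates which change with probability $p$ in each period. Let $\mathcal P(p,r)$ be the class of laws satisfying (A.1)–(A.3), (B.1), (B.2) and (C.1), with fixed and sufficiently large constants $C_0$ and $C_c$.

**Theorem 5.1** *Let $Np\to\infty$ and $\bar r=\max(r,s)$. Then*

$$\inf_{\bar m}\sup_{P\in\mathcal P(p,r)}\sup_{m\in\Theta}E\|\bar m-m\|^2\ \asymp\ N^{-\frac{2s}{2s+q}}+(Np)^{-\frac{2\bar r}{2\bar r+q}}.$$

*If the infimum is restricted to difference-based estimators, the order is $(Np)^{-2s/(2s+q)}$ for every $r$.*

For $r>s$ the upper bound is attained by pooled least squares, followed by a smoother within regression of its residuals. Unlike $\hat m$, this estimator is tuned with $s,L,r$ and $p$.

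For example, let $q=2$, $s=1$, $r=3$ and $p=N^{-1/3}$. The minimax risk has order $N^{-1/2}$, as it would without individual effects, whereas differencing gives $N^{-1/3}$. If $r\le s$, differencing is rate optimal. The threshold $r=s$ is therefore sharp for rates.

## 6 Conclusion

Under our assumptions, removing the fixed effects loses first-order information about varying coefficients whenever the errors are not normal. With stationarity and long-run smoothness greater than that of the coefficients, ignorance of the law of the effects costs nothing to first order. Validation on the differences obtains this gain while preserving the fixed effects efficiency bound.

The results are asymptotic and concern integrated risk, periodic classes and fixed $T$. The candidate set was chosen for the proofs, and we have not studied its finite sample behavior.

## 7 Appendix

Put $\rho_N=N^{-s/(2s+q)}$. Define $J=J_N(V)$ by

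$$\frac{VJ^{2s+q}}N\int_{|x|\le1}(|x|^s-|x|^{2s})\,dx=L.\tag{3}$$

Direct integration gives

$$\mathcal R_N(V)=\frac{VJ^q}N\int_{|x|\le1}(1-|x|^s)\,dx=LJ^{-2s}+\frac{VJ^q}N\int_{|x|\le1}(1-|x|^s)^2dx.\tag{4}$$

Let $\ell=-f_v'/f_v$, applied to $v$ coordinatewise. By (A.2), both $p(\cdot\mid\mathbf w)$ and the density $p_D$ of $Qv$ on $\mathbf 1^\perp$ are positive and continuously differentiable. Differentiation under the integral gives

$$\psi=E\{\ell(v)\mid u,\mathbf W\},\qquad\psi^D=E\{Q\ell(v)\mid Qv\}=-\nabla\log p_D(Qv).$$

Since $u$ is exchangeable given $\mathbf W$,

$$E(\psi\psi^\top\mid\mathbf W)=\iota(\mathbf W)Q+\iota_B(\mathbf W)(I-Q),\qquad E(\psi^D\psi^{D\top}\mid\mathbf W)=\iota_DQ.\tag{5}$$

Jensen's inequality gives $\iota_D\le\iota\le E\ell(v_1)^2$ and $\iota_B\le E\ell(v_1)^2$. Both $\iota_D$ and $\iota_B$ are positive, because a density cannot be constant along all lines in one direction.

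### Preliminary results

**Lemma A.1** *(a) If $E(|H_{tt'}|\mid\mathbf W)\le C$, there is an integral operator $K$ with bounded kernel such that*

$$E\sum_{t,t'}g(Z_t)^\top H_{tt'}h(Z_{t'})=\langle g,(\mathcal L[H_{tt'}]+K)h\rangle,$$

*and $\mathcal L[H_{tt'}]$ is bounded.*

*(b) If $G(\mathbf W)$ is a bounded positive semidefinite $T\times T$ matrix, then $\mathcal L[G_{tt'}X_tX_{t'}^\top]\succeq0$ a.e.*

*(c) $A_W:=\mathcal L[Q_{tt'}X_tX_{t'}^\top]\succeq\kappa I$ a.e.*

*Proof.* For (a), split according to whether $Z_t=Z_{t'}$ and use (A.1).

For (b), group the periods into *tie classes* with equal values of $Z_t$. For a Borel set $B$ and a vector $a$, the integral $\int_Ba^\top\mathcal L[\cdot]a$ is the expected sum, over the classes located in $B$, of $\sum_{t,t'\in\text{class}}G_{tt'}(a^\top X_t)(a^\top X_{t'})$. Each such term is nonnegative.

For (c), let $g=a1_Be_j$ and $|j|\to\infty$. Then $g\to0$ weakly, so $Kg\to0$ and the distance from $g$ to $\mathbb H$ tends to zero. Also $e_j^2=1+\sin(4\pi j^\top z)\to1$ weakly. Hence (A.4) and (a) give $\int_Ba^\top A_Wa\ge\kappa|a|^2|B|$. ∎

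By (5) and this lemma,

$$\kappa\iota_DI\preceq\iota_DA_W=\mathcal I_D\preceq\mathcal I_F\preceq\mathcal I_O\preceq CI.\tag{6}$$

**Lemma A.2** *Let $\tilde g$ be the within estimator with cutoff $J\ge1$, computed from $n$ individuals with $Y=Mg+u$, $g\in\mathbb H$. There is an event $\mathcal E$, determined by their covariates, with $\Pr(\mathcal E^c)\le CJ^q\exp(-cn\kappa/J^q)$. On $\mathcal E$ we have $\tilde g-g=\beta+\nu$, where*

$$E1_{\mathcal E}\|\beta\|^2\le\|\Pi_J^\perp g\|^2+2\kappa^{-1}E|QM\Pi_J^\perp g|^2.$$

*Given the covariates, $\nu\in\Pi_J\mathbb H$ is centered, its coefficients have covariance at most $2\sigma^2(n\kappa)^{-1}I$, and $E|\nu(z)|^k\le C\{J^q/(n\kappa)\}^{k/2}$ for $k=2$ and $k=2+\delta$.*

*Proof.* The sample Gram matrix $\hat G$ has dimension $O(J^q)$. It is an average of independent positive semidefinite matrices of norm $O(J^q)$, with mean at least $\kappa I$. The matrix Chernoff inequality (Tropp (2012, Theorem 1.1)) gives the stated bound for $\mathcal E=\{\hat G\succeq\kappa I/2\}$.

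Let $\nu$ be the fit to the responses $Qv_i$. Let $\beta+\Pi_J^\perp g$ be the fit to the responses $QM_i\Pi_J^\perp g$. Fitted values are an orthogonal projection of the responses, which gives the bound on $\beta$. The covariance of $\nu$ is $\sigma^2\hat G^{-1}/n$. The last bound follows from $|e_j|\le\sqrt2$ and the Marcinkiewicz–Zygmund and Minkowski inequalities. ∎

*Proof of Proposition 4.1.* Write $\check m-m=\beta+\nu$ and $d_k=\hat m_k-m$. Put $\Xi=\|\beta\|+\max_k|\langle d_k,\nu\rangle|/\|d_k\|$, with $0/0=0$. If $\hat k$ is the selected index, then for every $k$

$$\|d_{\hat k}\|^2-\|d_k\|^2\le2\langle d_{\hat k}-d_k,\beta+\nu\rangle\le2(\|d_{\hat k}\|+\|d_k\|)\,\Xi.$$

Hence $\|d_{\hat k}\|\le\|d_k\|+2\Xi$. The candidates are independent of the validation sample. Bounding the maximum of the squares by their sum, Lemma A.2 gives

$$E1_{\mathcal E}\Xi^2\le C(\log^4N/N)^{2s/q}+C\log^7N/N.$$

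Outside $\mathcal E$ the loss is $O(N^2)$, and $\Pr(\mathcal E^c)\le CN\exp(-c\log^3N)$. ∎

For $\varphi\in\Phi$, evaluated at $(u,\mathbf W)$, define

$$b(z)=\sum_tf_t(z)E(\varphi_t\mid Z_t=z),\qquad V(\varphi)=E\sum_{t,t'}1\{Z_t=Z_{t'}\}\varphi_t^\top\varphi_{t'}.$$

Summing over tie classes shows that $V(\varphi)^{1/2}$ is a seminorm, with $V(\varphi)\le T\sum_tE|\varphi_t|^2$. Let $A=\mathcal L[H_{tt'}]$ and $K$ be given by Lemma A.1(a) for $H_{tt'}=(\partial\varphi_t/\partial u_{t'})X_{t'}^\top$. Let $\Lambda\ge1$ bound the first and second $u$-derivatives of $\varphi$.

**Lemma A.3** *Fix the law of the covariates and errors, and allow the effect to vary with $N$. Fix $V>0$, $l\ge2$ and $\varphi\in\Phi$. Suppose that, uniformly in $N$, $E(|\varphi_t|^2\mid\mathbf W)$ is bounded and $\|\Pi_J^\perp b\|=O(J^{-r})$ for some $r>s$. Suppose also that $K$ converges in Hilbert–Schmidt norm. Then*

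$$\limsup_N\sup_\Theta\Big\{\frac{E\|\hat m-m\|^2}{\mathcal R_N(V)}\Big\}^{1/2}\le\limsup_N\Big[\max\Big\{1,\frac{l\,V(\varphi)}{(l-1)V}\Big\}^{1/2}+C\Lambda l^{-s}+Cl^{\frac{q+1}2}\|A-I\|\Big],$$

*where $C$ depends on neither $\varphi$ nor $l$.*

*Proof.* By Proposition 4.1 it suffices to treat one candidate. Take the given $\varphi$ and $l$, and grid values $J\sim J_N(V)$ and $\alpha\ge s$ with $\alpha\to s$. The final projection does not increase the loss, and it makes the failure of the pilot's event $\mathcal E$ negligible. We therefore study (2) on $\mathcal E$.

Put $\Delta=m-\tilde m=-\beta-\nu$. By Lemma A.2,

$$E\|\beta\|^2\le Cl^{-2s}\rho_N^2,\qquad\sup_zE|\nu(z)|^2\le Cl^{q+1}\rho_N^2,\qquad E\|\Pi_{J_0}\nu\|^2+E\!\int|\nu|^{2+\delta}=o(\rho_N^2).\tag{7}$$

Condition on the pilot and expand $\varphi_t(u+M\Delta,\mathbf W)$ around $u$. The remainder is at most $C\Lambda(|M\Delta|\wedge|M\Delta|^2)$. Thus

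$$\hat c_j=(b+A\Delta+K\Delta+R)_j+\zeta_j,$$

where $\zeta_j$ is conditionally centered and

$$\|R\|^2\le C\Lambda^2\!\int|\Delta|^2\wedge|\Delta|^4\le C\Lambda^2\Big(\|\beta\|^2+\int|\nu|^{2+\delta}\Big).$$

The error of (2) is therefore

$$\sum_j(w_j-1)m_je_j+\sum_{|j|>J_0}w_j\zeta_je_j+R',\tag{8}$$

where

$$\|R'\|\le\|\Pi_{J_0}\Delta\|+\|\Pi_{J_0}^\perp b\|+\|(A-I)\Delta\|+\|\Pi_{J_0}^\perp K\Delta\|+\|R\|.$$

We have $J_0^{-r}=o(\rho_N)$ and $\sup|A|\le C\Lambda$. The operator norm of $\Pi_{J_0}^\perp K$ tends to zero, because $K$ converges to a compact operator. With (7), this gives

$$(E\|R'\|^2)^{1/2}\le\big\{C\Lambda l^{-s}+Cl^{(q+1)/2}\|A-I\|+o(1)\big\}\rho_N.$$

The first term of (8) has squared norm at most $LJ^{-2s}$, since $1-w_j\le|j/J|^s$. For the second, put

$$k(z-z')=\sum_jw_j^2e_j(z)e_j(z')=\sum_jw_j^2\cos\{2\pi j^\top(z-z')\}.$$

The expected squared norm of the second term is at most

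$$\frac1{n_2}E\sum_{t,t'}\varphi_t(u+M\Delta,\mathbf W)^\top\varphi_{t'}(u+M\Delta,\mathbf W)\,k(Z_t-Z_{t'}).$$

The function $k/k(0)$ is bounded by one and tends to zero in $L^2$. Since $\varphi$ is Lipschitz in $u$ and $E\|\Delta\|^2\to0$, dropping $M\Delta$ changes the expectation by $o(k(0))$. By (A.1) and the conditional moment bound, pairs with $Z_t\ne Z_{t'}$ also contribute $o(k(0))$. The expression is thus $\{V(\varphi)+o(1)\}\sum_jw_j^2/n_2$.

The first two terms of (8) are orthogonal in expectation, and $n_2\sim N(1-1/l)$. Equation (4) and Minkowski's inequality complete the proof. All bounds are uniform over $\Theta$. ∎

**Lemma A.4** *Let $\bullet\in\{O,F\}$ and $0<\varepsilon<1$. There are $l\ge1/\varepsilon$ and $\varphi\in\Phi$ of the form $\varphi_t=\varphi^0_t+B(Z_t)X_t(Qu)_t$, with $\varphi^0$ bounded, such that under $P$*

$$V(\varphi)^{1/2}\le V_\bullet^{1/2}+C\varepsilon,\qquad\Lambda l^{-s}\le\varepsilon,\qquad l^{(q+1)/2}\|A-I\|\le C\varepsilon.$$

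*In case $F$, the average of $\varphi^0$ over the permutations of $u$ is zero.*

*Proof.* Integration by parts gives $A=A(\varphi):=\mathcal L[\varphi_t\psi_{t'}X_{t'}^\top]$. This expression makes sense for every square integrable $\varphi$. The conditional Cauchy–Schwarz inequality gives $\|A(\varphi)\|^2\le C\sum_tE|\varphi_t|^2$.

Let $\varphi_t^*=\mathcal I_\bullet(Z_t)^{-1}X_t\psi_t^\bullet$. By (5), $A(\varphi^*)=I$ and $V(\varphi^*)=V_\bullet$. The bounded elements of $\Phi$ are dense in $L^2(P)$, so we may choose one, $\varphi^0$, within $\varepsilon$ of $\varphi^*$.

In case $F$, subtract from $\varphi^0$ its average over the permutations of $u$. By exchangeability this averaging is an orthogonal projection. It maps each $\psi_t$ to $\mathbf 1^\top\psi/T$, so it annihilates $\varphi^*$. The subtraction therefore does not increase the distance to $\varphi^*$.

The matrix function $B^*=\{I-A(\varphi^0)\}A_W^{-1}$ is bounded, and $\|B^*\|\le C\varepsilon$. For any $B$,

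$$A(\varphi)-I=(B-B^*)A_W.$$

All $B$ with $\sup|B|\le\sup|B^*|+1$ admit a common bound $\Lambda$. First choose $l\ge1/\varepsilon$ with $\Lambda l^{-s}\le\varepsilon$. Then use Fejér means to choose such a $B$ that is a rational trigonometric polynomial with $\|B-B^*\|\le\varepsilon l^{-(q+1)/2}$. The three bounds follow. ∎

**Lemma A.5** *Let $P$ be known. Observe $N$ independent copies of $(\mathbf W,y)$, where $y=Mm+u$ in case $O$, $y=QMm+u$ in case $F$, and $y=QMm+Qv$ in case $D$. The minimax risk over $\Theta'=\{m\in\Theta:\|m\|\le1/\log N\}$ is at least $(1+o(1))\mathcal R_N(V_\bullet)$.*

*Proof.* In each case the score in direction $g$ is $\psi^{\bullet\top}Mg$. By Lemma A.1(a), the information operator is $\mathcal I_\bullet+K_\bullet$, with $K_\bullet$ Hilbert–Schmidt. It does not depend on $m$.

Fix $\varepsilon,\eta\in(0,1)$. Let $S$ be a Fejér mean of $\mathcal I_\bullet^{-1/2}$ with $\|S-\mathcal I_\bullet^{-1/2}\|\le\eta$. It is bounded uniformly in $\eta$, and $V_S=\int\operatorname{tr}S^2\to V_\bullet$ as $\eta\to0$. Put

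$$J=J_N(V_\bullet),\qquad\mathcal J=\{j:\varepsilon J\le|j|\le J\},\qquad\lambda_j=|j/J|^{-s}-1.$$

Take the prior

$$m=N^{-1/2}U\xi,\qquad U\xi=S\sum_{j\in\mathcal J}\lambda_j^{1/2}\xi_je_j,\qquad\xi_j\ \text{i.i.d. }N(0,I_d).$$

The frequencies of $Se_j$ lie within a fixed distance of $\pm j$. For large $N$ it follows that $\int m=0$, that $\|Se_j\|^2=V_S$, and that

$$E\|m\|_s^2\sim N^{-1}V_S\sum_{\mathcal J}|j|^{2s}\lambda_j.$$

By (3), the limit is less than $L$ when $\eta$ is small given $\varepsilon$, since the region $|x|<\varepsilon$ is omitted. Also $E\|m\|^2=O(\rho_N^2)$. The maps $\xi\mapsto\|m\|_s$ and $\xi\mapsto\|m\|$ have Lipschitz constants $O(J^{-q/2})$ and $O(N^{-1/2})$. By Gaussian concentration, $\Pr(m\notin\Theta')$ decays faster than any power of $N$. Estimators can be projected on the bounded convex set $\Theta'$, so the minimax risk is at least the Bayes risk minus $o(\rho_N^2)$.

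The Fisher information of the sample for $\xi$ is $G=U^*(\mathcal I_\bullet+K_\bullet)U$. Under a standard normal prior, the matrix van Trees inequality bounds the mean squared error matrix below by $(I+G)^{-1}$ (Gill and Levit (1995)). The Bayes risk for $m$ is thus at least $N^{-1}\operatorname{tr}\{U^*U(I+G)^{-1}\}$.

Let $\Gamma=\operatorname{diag}(\lambda_jI_d)$. Since $\lambda_j\le\varepsilon^{-s}$ and $\|S\mathcal I_\bullet S-I\|\le C\eta$,

$$\|G-\Gamma\|_{HS}\le C\varepsilon^{-s}(\eta J^{q/2}+1),\qquad\|U^*U\|_{HS}\le C\varepsilon^{-s}J^{q/2}.$$

The resolvent identity now gives

$$\operatorname{tr}\{U^*U(I+G)^{-1}\}\ge V_S\sum_{\mathcal J}(1-|j/J|^s)-C\varepsilon^{-2s}(\eta J^q+J^{q/2}).$$

Let $N\to\infty$, then $\eta\to0$, then $\varepsilon\to0$, and use (4). ∎

### Proof of Theorem 3.1

(i) For $m\in\Theta'$ take $a(\mathbf W)=-\mathbf 1^\top Mm/T$. The resulting law belongs to $\mathcal U_N$ for large $N$, and under it $Y=QMm+u$. Case $F$ of Lemma A.5 gives the lower bound.

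For the upper bound, take any sequence of laws from $\mathcal U_N$, and take $\varphi,l$ from case $F$ of Lemma A.4. Under each of these laws the composite error is exchangeable given $\mathbf W$, so $b=0$. The conditional second moments of $\varphi$ are bounded because $Qu=Qv$. Both $\varphi$ and its first derivatives are Lipschitz in $u$, and $Ea^2\to0$. Hence $V(\varphi)$, $A$ and $K$ converge to their values under $P$, the last two in $L^2$ and in Hilbert–Schmidt norm. Lemma A.3 with $V=V_F$ bounds the limiting risk ratio by $(1+C\varepsilon)^2$. Let $\varepsilon\to0$.

(ii) This is case $D$ of Lemma A.5.

(iii) The inequalities follow from (6). Two of the $V_\bullet$ are equal only if the corresponding matrices agree a.e. By (5),

$$\int\operatorname{tr}(\mathcal I_O-\mathcal I_F)=\frac1TE\Big\{\iota_B(\mathbf W)\sum_{\text{tie classes}}\Big|\sum_{t\in\text{class}}X_t\Big|^2\Big\}.$$

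This proves the last claim.

If the errors are normal, then $Q\psi=Qu/\sigma^2=\psi^D$, so $V_F=V_D$. Conversely, suppose $V_F=V_D$. Then $E[\{\iota(\mathbf W)-\iota_D\}\,\omega(\mathbf W)]=0$, where

$$\omega=\sum_{t,t'}1\{Z_t=Z_{t'}\}Q_{tt'}X_t^\top X_{t'}\ge0,\qquad E\omega=\int\operatorname{tr}A_W>0.$$

So $\iota(\mathbf w)=\iota_D$ on a set of positive probability.

Fix such a $\mathbf w$. Since $E(|Q\psi-\psi^D|^2\mid\mathbf W)=(T-1)(\iota-\iota_D)$, the gradient of $\log p(u\mid\mathbf w)-\log p_D(Qu)$ is everywhere parallel to $\mathbf 1$. Thus $Qu$ and $\mathbf 1^\top u$ are independent given $\mathbf w$. In particular, $v_1-v_2$ is independent of $T\mu+\sum_tv_t$.

Let $\gamma$ be the logarithm of the characteristic function of $v_1$ near zero. Cancelling the factor that comes from $\mu$, independence gives, for small $\theta$ and $\lambda$,

$$\gamma(\theta+\lambda)+\gamma(\theta-\lambda)=2\gamma(\theta)+\gamma(\lambda)+\gamma(-\lambda).$$

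Differentiating twice in $\lambda$ at zero gives $\gamma''(\theta)=-\sigma^2$. Hence $v_1$ has the moments of $N(0,\sigma^2)$, and is normal. ∎

### Proof of Proposition 3.1

By (B.1), the expectation $E\{h(\mu)c(W_{k+1},\dots,W_{k+T})g(Z_{k+t})\}$ equals $\langle g,b\rangle$ for every $k$. Averaging over $k$ gives

$$\langle g,b\rangle=E\{h(\mu)\bar F_{c,t}(g)\}.$$

Apply Cauchy–Schwarz and take the supremum over $g$.

Conversely, $\bar F_{c,t}(g)$ is shift invariant. If it is nonzero, the effect $\mu=\bar F_{c,t}(g)/\{E\bar F_{c,t}(g)^2\}^{1/2}$ satisfies (B.1). It has $E\mu^2=1$ and gives $\langle g,b\rangle^2=E\bar F_{c,t}(g)^2$. ∎

### Proof of Theorem 3.2

The lower bound is case $O$ of Lemma A.5. For the upper bound take $\varphi,l$ from case $O$ of Lemma A.4. The term $B(Z_t)X_t(Qu)_t$ does not contribute to $b$. Each entry of $\varphi^0$ is a finite sum of products $\chi(u)c(\mathbf W)$. By (A.2), $E\{\chi(u)\mid\mathbf W,\mu\}$ is a square integrable function of $\mu$ alone. Proposition 3.1 and (B.2) therefore give $\|\Pi_J^\perp b\|=O(J^{-r})$. Apply Lemma A.3 with $V=V_O$ and let $\varepsilon\to0$. ∎

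### Proof of Corollary 3.1

The independent normal effect belongs to $\mathcal M_\tau$, so Lemma A.5 gives the lower bound.

Let $\Omega=\sigma^2I+\tau^2\mathbf 1\mathbf 1^\top$. Under that effect, $\varphi^*_t=\mathcal I_O(Z_t)^{-1}X_t(\Omega^{-1}u)_t$. Approximate its coefficients, boundedly and in $L^2$, to obtain $\varphi\in\Phi$ linear in $u$. Then $\Lambda$ stays bounded, $A$ and $K$ do not depend on the effect, and $\|A-I\|$ is as small as we wish.

For every effect in $\mathcal M_\tau$ we have $E(uu^\top\mid\mathbf W)\preceq\Omega$. Thus the conditional second moments of $\varphi$ are bounded. Moreover, $V(\varphi)$ is at most its value under the independent normal effect, which is arbitrarily close to $V_{RE}$. Proposition 3.1 gives $\|\Pi_J^\perp b\|=O(J^{-r})$ uniformly over $\mathcal M_\tau$. Apply Lemma A.3 along an arbitrary sequence of effects, choosing $l$ first and then $\varphi$. ∎

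### Proof of Theorem 5.1

*Upper bounds.* We project the final estimators on $\{\|g\|^2\le L\}$, which makes the exceptional Gram matrix events negligible. By Lemma A.2 and (C.1), the within estimator of $g$ with cutoff $J$, on a sample of order $N$, has risk on $\mathcal E$ at most

$$C\|\Pi_J^\perp g\|^2+CJ^q/(Np).\tag{9}$$

Taking $g=m$ and $J=(Np)^{1/(2s+q)}$ settles the difference-based bound and the case $r\le s$.

Now let $r>s$, and put

$$\Sigma(z)=Tf_1(z)E(X_1X_1^\top\mid Z_1=z),\qquad b(z)=Tf_1(z)E(\mu X_1\mid Z_1=z),\qquad a=\Sigma^{-1}b.$$

Both $\Sigma$ and $b$ are bounded, and $\Sigma\succeq C_0^{-1}I$. By Proposition 3.1 their entries lie in a fixed ball of the Besov space $B^r_{2,\infty}=\{g:\sup_{J\ge1}J^r\|\Pi_J^\perp g\|<\infty\}$. For $r>0$, products and composition with smooth functions preserve bounded subsets of $B^r_{2,\infty}\cap L^\infty$ (Bahouri et al. (2011, Corollary 2.86 and Theorem 2.87), localized to the torus). Cramer's rule then gives $\|\Pi_J^\perp a\|\le CJ^{-r}$.

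On half of the sample, let $\hat g$ minimize $\sum_i|Y_i-M_ig|^2$ over $\Pi_{J_1}L^2$, with $J_1=N^{1/(2s+q)}$. Its population counterpart $g^\circ$ is the projection of $m+a$ in the norm $(\int g^\top\Sigma g)^{1/2}$. Hence $\|g^\circ-m-a\|\le CJ_1^{-s}$. The normal equations at $g^\circ$ are an average of independent centered vectors with second moment $O(J_1^q)$. On the event that the Gram matrix exceeds $(2C_0)^{-1}I$, whose complement is controlled as in Lemma A.2, we obtain $E\|\hat g-m-a\|^2\le C\rho_N^2$.

Let $\bar g$ be the projection of $\hat g$ on $\mathbb H$; only constant terms change. On the other half of the sample, apply the within estimator to $Y_i-M_i\bar g$, with cutoff $J_2=(Np)^{1/(2r+q)}$, and add the result to $\bar g$. Use (9) with $g=m-\bar g$, together with

$$\|\Pi_{J_2}^\perp g\|\le\|\Pi_{J_2}^\perp a\|+\|\hat g-m-a\|.$$

This gives the upper bound.

*Lower bounds.* Let $\phi_0$ be a nonzero smooth function with zero integral, supported inside the unit cube. For $1/h$ an integer, let $z_k$ run over the grid of mesh $h$. For $\varrho\ge s$ and $\theta\in\{0,1\}^{h^{-q}}$, let $g_\theta$ have first coordinate

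$$\varepsilon h^\varrho\sum_k\theta_k\,\phi_0\{(z-z_k)/h\},$$

and other coordinates zero. Its derivatives of order $n$ are $O(\varepsilon h^{\varrho-n})$. By interpolation, $g_\theta\in\Theta$ and $|g_\theta|\le1$ for small fixed $\varepsilon$.

Suppose the squared Hellinger distance between the samples under $\theta$ and $\theta'$ is at most $Cn^*\|g_\theta-g_{\theta'}\|^2$. Assouad's lemma (Tsybakov (2009, Theorem 2.12)), with $h\asymp(n^*)^{-1/(2\varrho+q)}$, then gives a risk of at least

$$c\,(n^*)^{-2\varrho/(2\varrho+q)}.\tag{10}$$

Define a law $P_g$ as follows. The errors are standard normal. The pair $W_1$ is uniform on the product of the signed coordinate vectors and the torus. Given $W_1$, the effect is $N(-X_1^\top g(Z_1),1)$. Given $\mu$, the covariates keep their value with probability $1-p$ in each period. Otherwise they are redrawn from $f_g(w\mid\mu)$, the conditional density of $W_1$ with respect to the uniform law.

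We check that $P_{g_\theta}\in\mathcal P(p,r)$ for $\varrho=\bar r$. The process is stationary, and $e^{-2|\mu|-1}\le f_g\le e^{2|\mu|+1}$. Two periods separated by a redraw therefore have a joint density bounded above and below. This gives (A.1). Since $|Qy|^2=T^{-1}\sum_{t<t'}(y_t-y_{t'})^2$, it also gives (C.1).

Given $\mu$ the chain is ergodic, so $\bar F_{c,t}(g')=\langle g',F_\mu\rangle$. Here $F_\mu(z)$ is the average over $x$ of

$$f_g(x,z\mid\mu)\,E\{c(\mathbf W)\mid W_t=(x,z),\mu\}.$$

The second factor is a trigonometric polynomial in $z$, of fixed degree and with bounded coefficients. The first differs from a constant by a function whose derivatives of order $n\ge0$ are $O(e^{3|\mu|}h^{\bar r-n})$. By interpolation, $\|F_\mu\|_{\bar r}\le Ce^{3|\mu|}$, which implies (B.2).

First take the law $P_0$, and $m=g_\theta$ with $\varrho=s$. Each individual has information at most $C\|\dot g\|^2$ in direction $\dot g$. Thus (10) holds with $n^*=N$, which gives the first term of the rate. For an individual without a redraw, $QY=Qv$ carries no information. A redraw has probability at most $Tp$. For difference-based estimators, (10) therefore holds with $n^*=Np$.

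Finally take $(P,m)=(P_{g_\theta},g_\theta)$ with $\varrho=\bar r$. Reveal the redraw times, and also $\mu$ for each individual with a redraw. Without a redraw,

$$Y_t=\{\mu+X_1^\top g(Z_1)\}+v_t.$$

The term in braces is standard normal and independent of $W_1$, so the law of these data does not depend on $g$.

For an individual with $n\le T$ draws $(x_k,z_k)$, put $S_k=-\{\mu+x_k^\top g(z_k)\}\,x_k^\top\dot g(z_k)$. The score in direction $\dot g$ is

$$\sum_{k\le n}S_k-(n-1)E(S_1\mid\mu)+v^\top M\dot g.$$

Each draw has, jointly with $\mu$, the law of $(W_1,\mu)$. The second moment of the score is therefore at most $C\|\dot g\|^2$. Integrating along the segment from $g_\theta$ to $g_{\theta'}$ gives the Hellinger bound with $n^*=Np$. Then (10) gives the second term of the rate. ∎
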